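# The Relaxed Gutman Test: Optimal Error Exponents for Two-Sample Testing on Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the type II error of a nonparametric two-sample test can be, given $N$ observations and a level $e^{-L}$. On a finite alphabet, Gutman's test attains the optimal error exponent without knowing the two distributions. On continuous data its statistic is constant, and tests based on the Maximum Mean Discrepancy (MMD), which have the optimal exponent at a fixed level, can lose all their power when $L$ is proportional to $N$. We show that a kernel relaxation of Gutman's statistic gives a test that is valid at every sample size and attains the optimal exponent against every alternative on a Polish space. We then determine the second-order cost of not knowing the alternative. Suppose that the log density ratio has smoothness $s$ in dimension $d$, and let $\gamma=d/(2s+d)$. The minimax excess of the log type II error over that of an oracle has order $\sqrt{N/L}\,L^{\gamma}$ if $s>d/2$, and $N^{\gamma}$ if $s<d/2$. This holds uniformly from constant to exponentially small levels, and our test attains both rates.

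## 1 Introduction

We consider the task of deciding whether two independent samples, of total size $N$, come from the same distribution. A test must have type I error at most $e^{-L}$ whatever that distribution is. Against a fixed alternative $(P,Q)$, its type II error can decay exponentially in $N$. The natural benchmark is an oracle that obeys the same level constraint but is designed for $(P,Q)$.

On a finite alphabet, one test matches the exponent of all these oracles at once. This was shown by Hoeffding [1] for goodness of fit and by Gutman [2] for two samples (see also [3]), and second-order terms are available [4, 5]. These tests compute Kullback-Leibler (KL) divergences of empirical measures. For continuous data the two empirical measures have disjoint supports, so Gutman's statistic carries no information.

The MMD [6] has no such difficulty, and Zhu et al. [7] proved that MMD tests have the optimal exponent when the level is fixed. Two questions remain. Can a kernel test attain the optimal trade-off when both errors are exponentially small? And how far behind the oracle must *any* test fall, once we look past the leading term? To our knowledge, the second question has not been answered for any smoothness class.

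In this paper, we answer both. In Section 2, we define the relaxed Gutman test and prove its finite-sample validity. In Section 3, we bound its type II error and deduce that its exponent is optimal for every pair $(P,Q)$, which is false for the MMD test. In Section 4, we state our main result: matching upper and lower bounds on the excess error over the oracle, for all $1\le L\le c_0N$.

**Related work.** For one-sample problems on general spaces, Tusnády [8] obtained optimal exponents with refining partitions, and [9, 10] studied tests built from KL balls and weak neighborhoods. Refining partitions is also a natural route to first-order statements such as our Theorem 3. Our main contributions are the finite-sample bound and its matching converse. For classification of continuous sequences, [11] gives exponents expressed through the MMD rather than Gutman's exponent. Minimax separation rates [12, 13] and the growth rate of sequential evidence [14] are different criteria, which do not determine the type II exponent.

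Our statistic is a Jensen-Shannon analogue, with an unsquared penalty, of the kernel-penalized Fenchel dual of the KL in [15, 16]. Glaser et al. [16] give the reweighting form of that dual and show that it interpolates between the KL and the MMD. Tests based on regularized $f$-divergences are studied in [17]. Our validity proof uses the log-determinant bound for Gaussian mixtures of [18]. Our converse combines a hypercube of alternatives [12] with exponential tilting in the style of [19]. A Gaussian precedent for our rate at $s=d=1$ is the clustering rate in Strassen's law of the iterated logarithm [20, 21].

## 2 Relaxing Gutman's test with a kernel

**Setting and notation.** Let $\mathcal X$ be a Polish space. We observe independent $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. We write $N=n+m$, $\tau=n/N\in(0,1)$ and $\bar\tau=1-\tau$. The pooled sample is $Z_1,\dots,Z_N$, with labels $y_i=1$ for the first sample and $y_i=0$ for the second. The ratio $\tau$ is fixed, and constants may depend on it. We write $P(g)=\int g\,dP$.

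A test $\varphi:\mathcal X^N\to[0,1]$ gives the probability of rejecting. It has *level* $e^{-L}$ if $R^N(\varphi)\le e^{-L}$ for every distribution $R$. We always take $1\le L\le N$. The type II error is $\beta(\varphi)=(P^n\otimes Q^m)(1-\varphi)$. The *oracle error* $\beta^\star$ is the infimum of $\beta(\varphi)$ over tests of level $e^{-L}$. Both depend on $(P,Q)$.

For distributions $P',Q'$ with mixture $R'=\tau P'+\bar\tau Q'$, let
$$J(P',Q')=\tau\,\mathrm{KL}(P'\|R')+\bar\tau\,\mathrm{KL}(Q'\|R'),\qquad \mathcal C(P',Q')=\tau\,\mathrm{KL}(P'\|P)+\bar\tau\,\mathrm{KL}(Q'\|Q).$$
Gutman's exponent is
$$E(\alpha)=\inf\{\mathcal C(P',Q'):\ J(P',Q')\le\alpha\}.$$
We have $J\le\alpha_{\max}:=-\tau\log\tau-\bar\tau\log\bar\tau$, with equality for mutually singular pairs.

### 2.1 The relaxed Gutman test

Let $\psi(v)=\log(\bar\tau+\tau e^v)$. For a function $h$, set $a_h=e^{h-\psi(h)}$ and $b_h=e^{-\psi(h)}$, so that $\tau a_h+\bar\tau b_h=1$. The logistic log-likelihood ratio of the labels is
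$$\ell(h)=\sum_{i=1}^n\log a_h(X_i)+\sum_{j=1}^m\log b_h(Y_j)=\sum_{i=1}^N\big[y_ih(Z_i)-\psi(h(Z_i))\big].$$

**Definition 1 (Relaxed Gutman test).** Let $k$ be a kernel with reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$, and let $K$ be its Gram matrix on the pooled sample. Set
$$\Gamma=\min_{\lambda\ge1/L}\Big\{\lambda L+\log\det\Big(I+\frac{K}{N\lambda}\Big)\Big\},\qquad \rho=(\Gamma+2)\sqrt{N/L}.$$
The test $\varphi_k$ rejects when
$$S:=\sup_{h\in\mathcal H}\{\ell(h)-\rho\|h\|\}>L.$$

**Assumptions on the kernel.**

**Assumption 1 (Normalization).** The kernel is measurable, $\mathcal H$ is separable, $k(x,x)\le1$, and the constant function $1$ lies in $\mathcal H$ with $\|1\|\le2$.

**Assumption 2 (Richness).** For every distribution $\nu$, each bounded measurable function is the $\nu$-a.e. limit of a uniformly bounded sequence in $\mathcal H$.

The condition on constants is met by replacing $k$ with $(1+k)/2$. Assumption 2 is used only in Theorem 3. It holds for Gaussian and Matérn kernels on $\mathbb R^d$, and such a kernel can be carried to any Polish space through a Borel embedding into $[0,1]$.

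Let $\bar\rho$ be the supremum of $\rho$ over all pooled samples. Taking $\lambda=L^{-1/2}$ and bounding the log-determinant by the trace gives $\Gamma\le2\sqrt L$, so
$$\bar\rho\le4\sqrt N.\tag{1}$$

**The test is valid at every sample size.**

**Theorem 1 (Level).** *Under Assumption 1, $\varphi_k$ has level $e^{-L}$.*

The threshold is exactly $L$, as it would be for a single likelihood ratio. The whole cost of searching over $\mathcal H$ is carried by the penalty.

**The dual objective.** Let $\mathrm{kl}$ be the binary KL divergence. Since $\psi(v)=\max_{\pi\in[0,1]}\{\pi v-\mathrm{kl}(\pi\|\tau)\}$, Sion's minimax theorem gives
$$S=\min\Big\{\sum_i\mathrm{kl}(\pi_i\|\tau):\ \pi\in[0,1]^N,\ \Big\|\sum_i(y_i-\pi_i)k(Z_i,\cdot)\Big\|\le\rho\Big\}.$$
This is an $N$-dimensional convex program. Its value is zero exactly when the empirical MMD is at most $\rho/(N\tau\bar\tau)$. With $\rho=0$ and a strictly positive definite kernel, its value is Gutman's statistic $NJ(\widehat P,\widehat Q)$. The test requires no resampling, whereas a Monte Carlo permutation $p$-value needs about $e^L$ draws to fall below $e^{-L}$.

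## 3 Error exponent of the test

We now bound the type II error. All proofs are in the appendix.

### 3.1 A finite-sample bound

For $u>0$, define
$$e(u)=\inf_{P',Q'}\{\mathcal C+uJ\},\qquad F_u(h)=\tau\log P(a_h^{-u})+\bar\tau\log Q(b_h^{-u}).$$
The next lemma identifies Gutman's exponent with the best Chernoff bound for $\ell(h)$.

**Lemma 1 (Dual form of the exponent).**

*(i) The function $E$ is convex, nonincreasing and lower semicontinuous on $[0,\infty)$. Its defining infimum is attained when finite, and $E(\alpha)=\sup_{u>0}\{e(u)-u\alpha\}$.*

*(ii) We have $e(u)=-\inf_hF_u(h)$, where $h$ ranges over bounded measurable functions.*

*(iii) Suppose that $f=\log(dP/dQ)$ is bounded. Then the infimum in (ii) is attained at $h_u=f/(1+u)+c_u$, for a constant $|c_u|\le\|f\|_\infty/(1+u)$. Moreover, there is a distribution $R$ such that $e(u)$ is attained by the distributions*
$$a_{h_u}R\ \propto\ a_{h_u}^{-u}P\qquad\text{and}\qquad b_{h_u}R\ \propto\ b_{h_u}^{-u}Q.$$

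Thus the best witness at every level is a multiple of the log density ratio, plus a constant. Its factor $1/(1+u)$ cancels the Chernoff parameter $u$, because the penalty is linear in $\|h\|$.

**Theorem 2 (Type II error).** *Under Assumption 1, if $f=\log(dP/dQ)$ is bounded, then*
$$\log\beta(\varphi_k)\le-NE(L/N)+\inf_{g\in\mathcal H}\Big\{\bar\rho\,\big(\|g\|+2\|f\|_\infty\big)+\frac N2\|f-g\|_\infty^2\Big\}.$$

### 3.2 Optimality against every alternative

**Theorem 3 (Optimal exponent).** *Let $k$ satisfy Assumptions 1 and 2, and let $N\to\infty$ with $L/N\to\alpha\in[0,\alpha_{\max})$. For all $P,Q$,*
$$\lim-\tfrac1N\log\beta(\varphi_k)=\lim-\tfrac1N\log\beta^\star=E(\alpha).$$

No absolute continuity is required. The case of fixed $L$ gives the exponent of [7].

**Classification from training sequences.** In Gutman's classification problem, we have a training sample from $P$, another from $Q$, and a test sample from one of the two. The probability of wrongly answering "$Q$" must be at most $e^{-L}$ for all pairs. Applying $\varphi_k$ to the first training sample and the test sample achieves the exponent $E(\alpha)$ for the other error. This is optimal: once $Q$ is fixed, the second training sample is external randomization, so every admissible classifier defines a two-sample test of level $e^{-L}$. Theorem 3 therefore extends Gutman's theorem to Polish spaces.

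**Comparison with the MMD.** Even exact permutation calibration does not give the MMD this property.

**Proposition 1.** *Take a continuous kernel on $\mathbb R^d$ with a nonconstant feature map, and $\alpha\in(0,\alpha_{\max})$. There are $P,Q$ with $E(\alpha)=\infty$ against which the permutation MMD test of level $e^{-\alpha N}$ has power tending to zero.*

## 4 The price of not knowing the alternative

To look past the exponent, we first locate the oracle error more precisely.

**Proposition 2 (Oracle error).** *Let $f=\log(dP/dQ)$ satisfy $\|f\|_\infty\le B$. Then*
$$-C_B\sqrt{N/L}\,\log(eL)\ \le\ \log\beta^\star+NE(L/N)\ \le\ C\|f\|_\infty\sqrt{N/L}\,\log(eL),$$
*where $C$ is absolute and $C_B$ depends only on $B$ and $\tau$.*

Now let $\mathcal X=[0,1]^d$ and $s>0$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$, with derivatives up to order $\lceil s\rceil-1$. When $s>d/2$, it may instead be the Sobolev norm of $W^{s,2}$. Let $\mathcal A_s$ be the set of pairs of mutually absolutely continuous distributions whose log density ratio equals, up to an additive constant, a function in the unit ball of $\|\cdot\|_s$. Nothing else is assumed about $P$ or $Q$. The *minimax excess* is
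$$\Delta_N(L)=\inf_{\varphi\text{ of level }e^{-L}}\ \sup_{(P,Q)\in\mathcal A_s}\ \log\frac{\beta(\varphi)}{\beta^\star}.$$

**Theorem 4 (Minimax excess).** *Let $s\ne d/2$ and $\gamma=d/(2s+d)$. There is $c_0>0$ such that, for all $1\le L\le c_0N$,*
$$\Delta_N(L)\asymp\begin{cases}\sqrt{N/L}\;L^{\gamma},&s>d/2,\\[2pt] N^{\gamma},&s<d/2.\end{cases}$$
*All constants depend only on $s,d,\tau$. The upper bound is attained by $\varphi_k$. For Sobolev balls one can use a fixed Matérn kernel, and for Hölder balls an explicit multiscale kernel depending on $s,L,N$.*

At a fixed level, the excess has the order $\sqrt N$ familiar from finite alphabets when $s>d/2$, and is polynomially larger when $s<d/2$. In the smooth case, it *decreases* as the level becomes more stringent, and reaches $N^{d/(2s+d)}$ when $L\asymp N$. In the rough case, its order does not depend on the level.

## 5 Discussion and further work

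We have shown that penalized kernel logistic regression attains Gutman's exponent on general spaces, and that its excess over the oracle has the best possible order on smoothness classes. Some questions remain. At the critical smoothness $s=d/2$, our proofs only place the excess between constant multiples of $\sqrt N$ and $\sqrt N\log N$. We have not identified sharp constants. Finally, the kernels in Theorem 4 depend on $s$, and we do not know whether adapting to $s$ has a cost.

# Appendix

Appendix A proves that the test is valid. Appendices B to D prove the results of Section 3, and Appendices E and F those of Section 4. Appendix G contains an auxiliary lemma used in E and F.

## A Proof of Theorem 1

Under the null, the pooled sample is exchangeable, and $\rho$ is a symmetric function of it. We may therefore fix the points $z_1,\dots,z_N$ and draw $y$ uniformly among the binary vectors with $n$ ones. For $v\in\mathbb R^N$, write $\ell(v)=\sum_i[y_iv_i-\psi(v_i)]$. We use the elementary bounds
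$$\tau\bar\tau e^{-|v|}\le\psi''(v)\le\tfrac14,\qquad 0\le\psi(v)-\tau v\le v^2/8\qquad(v\in\mathbb R).$$
Let $\lambda$ attain $\Gamma$, and let $r=\sqrt{L/N}$, so that $\rho r=\Gamma+2$.

**An exponential moment.** Let $V_v$ be a sum of independent Bernoulli variables with parameters $\psi'(v_i)$. The law of $y$ is that of i.i.d. Bernoulli$(\tau)$ labels conditioned to sum to $n$. Hence
$$\mathbb E_y\,e^{\ell(v)}=\frac{\Pr(V_v=n)}{\Pr(V_0=n)}.$$
The denominator is at least $(8N\tau\bar\tau)^{-1/2}$ [22, Lemma 17.5.1]. With $\sigma^2=\sum_i\psi''(v_i)$, Fourier inversion bounds the numerator by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(t/2)}\,dt\le\frac{\sqrt{\pi/8}}{\sigma}.$$
By Jensen's inequality,
$$\mathbb E_y\,e^{\ell(v)}\le\sqrt\pi\Big(\frac1N\sum_ie^{-|v_i|}\Big)^{-1/2}\le\frac{\sqrt\pi}N\sum_ie^{|v_i|/2}.$$

**Gaussian mixtures.** For $j\ge1$, let $\Lambda_j=N\lambda2^{-j}$, and let $M_j$ be the average of $e^{\ell(v)}$ over $v\sim\mathcal N(0,K/\Lambda_j)$. Each $v_i$ has variance at most $2^j$, because $N\lambda\ge N/L\ge1$. Therefore $\mathbb E_yM_j\le4e^{2^j/8}$, and Markov's inequality gives
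$$\Pr\big(\exists j\ge1:\ \log M_j>L+2^j\big)\le4e^{-L}\sum_{j\ge1}e^{-\frac78 2^j}<e^{-L}.\tag{2}$$

The values of any $h\in\mathcal H$ on the sample can be written $K^{1/2}w$ with $|w|\le\|h\|$. The function $w\mapsto\ell(K^{1/2}w)-\Lambda_j|w|^2/2$ is strongly concave, with Hessian at least $-(K/4+\Lambda_jI)$. Expanding at its maximizer and integrating gives, for every $h\in\mathcal H$,
$$\log M_j\ge\ell(h)-\frac{\Lambda_j}2\|h\|^2-\frac12\log\det\Big(I+\frac K{4\Lambda_j}\Big).$$
If $\|h\|\le2^jr$, the middle term is at most $2^{j-1}\lambda L$ in absolute value. Since $1+2^jx\le(1+x)^{2^j}$ for $x\ge0$, we obtain
$$\log M_j\ge\ell(h)-2^{j-1}\Gamma\qquad\text{whenever }\|h\|\le2^jr.\tag{3}$$

**Conclusion.** Suppose that the test rejects, so that $\ell(h)>L+\rho\|h\|$ for some $h\ne0$. We may assume $\|h\|>r$. Indeed, otherwise $t=2r/\|h\|\ge2$ satisfies
$$\ell(th)\ge t\sum_i(y_i-\tau)h(z_i)-\frac{N(2r)^2}8\ge t\,\ell(h)-\frac L2>L+\rho\|th\|,$$
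and we replace $h$ by $th$. Choose $j\ge1$ with $2^{j-1}r<\|h\|\le2^jr$. By (3),
$$\log M_j>L+2^{j-1}(\Gamma+2)-2^{j-1}\Gamma=L+2^j.$$
The result follows from (2). ∎

## B Proof of Lemma 1

**Proof of (i).** The KL divergence is jointly convex and weakly lower semicontinuous. In its first argument, it has weakly compact sublevel sets and is strictly convex where finite [23, Lemma 1.4.3]. This gives attainment and the stated properties of $E$.

Extend $E$ by $+\infty$ to negative arguments. It vanishes beyond $\alpha_{\max}$, and $e(u)=\inf_\alpha\{E(\alpha)+u\alpha\}$. The Fenchel-Moreau theorem gives the formula with $u\ge0$. The value $u=0$ contributes $0$ and can be omitted, since $e(u)\ge0$.

**Proof of (ii) and (iii).** Let $h$ be bounded, and let $R'$ be the mixture of $P'$ and $Q'$. We have $\mathrm{KL}(P'\|R')\ge P'(\log a_h)+1-R'(a_h)$, and likewise for $Q'$ and $b_h$. Hence
$$J(P',Q')\ge\tau P'(\log a_h)+\bar\tau Q'(\log b_h).$$
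The Donsker-Varadhan inequality gives $\mathrm{KL}(P'\|P)+uP'(\log a_h)\ge-\log P(a_h^{-u})$, and likewise for $Q'$. Therefore $e(u)\ge-F_u(h)$.

For the converse, let $p,q$ be the densities of $P,Q$ with respect to $\nu=P+Q$, and let $t=1/(1+u)$. For $c\in\mathbb R$, set
$$h=t\log(p/q)+c\in[-\infty,\infty],\qquad\omega=\tau e^cp^t+\bar\tau q^t,\qquad R\propto\omega^{1+u}\nu.$$
Then $a_h=e^cp^t/\omega$ and $b_h=q^t/\omega$. It follows that $a_h^{-u}P\propto a_hR$ and $b_h^{-u}Q\propto b_hR$, and these are finite measures.

By dominated convergence, $\tau R(a_h)$ is continuous in $c$, and tends to $0$ and $1$ as $c\to-\infty$ and $c\to+\infty$. Choose $c=c_u$ so that $R(a_h)=1$, and hence $R(b_h)=1$. The distributions $P'=a_hR$ and $Q'=b_hR$ have mixture $R$, and they turn both inequalities above into equalities. All terms are finite, since $0\le P'(\log a_h)\le\log(1/\tau)$, and similarly for $Q'$. Thus
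$$e(u)\le\mathcal C(P',Q')+uJ(P',Q')=-F_u(h).$$

Truncating $h$ to $[-T,T]$ and letting $T\to\infty$ recovers $F_u(h)$, by dominated convergence with the envelopes $1+a_h^{-u}$ and $1+b_h^{-u}$. This proves (ii) and the attainment claims in (iii).

Finally, $a_h-1$ has the sign of $h$. Since $R(a_h)=1$, the function $h$ is neither everywhere positive nor everywhere negative. This gives $|c_u|\le t\|f\|_\infty$. ∎

## C Proofs of Theorems 2 and 3

If the test accepts, then $\ell(h)\le L+\bar\rho\|h\|$ for every $h\in\mathcal H$. Markov's inequality applied to $e^{-u\ell(h)}$ gives
$$\log\beta(\varphi_k)\le uL+u\bar\rho\|h\|+NF_u(h)\qquad(u>0,\ h\in\mathcal H).\tag{4}$$

**Proof of Theorem 2.** Fix $g\in\mathcal H$ and $u>0$. Take $h=g/(1+u)+c_u$, so that $u\|h\|\le\|g\|+2\|f\|_\infty$. We have $h=h_u+v$ with $v=(g-f)/(1+u)$.

Since $0\le\psi'\le1$ and $\psi''\le1/4$, the second derivative of $t\mapsto F_u(h_u+tv)$ is at most
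$$(u^2+u/4)\|v\|_\infty^2\le\|f-g\|_\infty^2.$$
By Lemma 1, this function is minimized at $t=0$, with value $-e(u)$. Hence $F_u(h)\le-e(u)+\frac12\|f-g\|_\infty^2$. Insert this into (4) and optimize over $u$ using Lemma 1(i). ∎

**Proof of Theorem 3.** By (1) and (4),
$$\liminf-\tfrac1N\log\beta(\varphi_k)\ge-u\alpha-F_u(h)$$
for every $u>0$ and $h\in\mathcal H$. Assumption 2 and dominated convergence extend this to all bounded measurable $h$. By Lemma 1, the lower limit is at least $E(\alpha)$.

Since $\beta^\star\le\beta(\varphi_k)$, it remains to show that $\limsup-\frac1N\log\beta^\star\le E(\alpha)$. If $P\perp Q$, then $E(\alpha)=\infty$ and there is nothing to prove. Otherwise, taking $P'=Q'\propto\min(P,Q)$ shows that $E(0)<\infty$. So $E$ is finite, and it is continuous on $(0,\infty)$.

Take $P',Q'$ with $\mathcal C(P',Q')<\infty$. Require $J(P',Q')<\alpha$ if $\alpha>0$, and $P'=Q'$ if $\alpha=0$. Let $R'$ be their mixture and $\mathbf P'=P'^n\otimes Q'^m$. Let $\varphi$ be any test of level $e^{-L}$.

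If $\alpha=0$, then $\mathbf P'(\varphi)\le1/e$. If $\alpha>0$, choose $\alpha'$ strictly between $J(P',Q')$ and $\alpha$. The law of large numbers gives
$$\mathbf P'(\varphi)\le\mathbf P'\Big(\log\frac{d\mathbf P'}{dR'^N}>N\alpha'\Big)+e^{N\alpha'-L}\to0.$$
Likewise, for each $\varepsilon>0$, the log-likelihood ratio of $\mathbf P'$ to $P^n\otimes Q^m$ is at most $N(\mathcal C(P',Q')+\varepsilon)$ with $\mathbf P'$-probability tending to one. Therefore
$$\beta(\varphi)\ge\tfrac12e^{-N(\mathcal C(P',Q')+\varepsilon)}$$
for large $N$, uniformly in $\varphi$. Let $\varepsilon\to0$ and minimize over $(P',Q')$, using the continuity of $E$ when $\alpha>0$. ∎

## D Proof of Proposition 1

Choose $x_1,x_2$ with $k(x_1,\cdot)\ne k(x_2,\cdot)$, and nearby points $x_1',x_2'$, all four distinct. Let $P$ be uniform on $\{x_1,x_2\}$ and $Q$ uniform on $\{x_1',x_2'\}$. These are mutually singular, so $E(\alpha)=\infty$.

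Let $R=\tau P+\bar\tau Q$, and let $\chi$ equal $1$ on $\{x_1,x_1'\}$ and $-1$ on $\{x_2,x_2'\}$. Fix $0<\theta<\min(1,\sqrt\alpha)$, and set $P'=(1+\bar\tau\theta\chi)R$ and $Q'=(1-\tau\theta\chi)R$. Bounding KL by the chi-square divergence gives $J(P',Q')\le\tau\bar\tau\theta^2<\alpha$.

As $x_i'\to x_i$, we have $\mathrm{MMD}(P,Q)\to0$ and $\mathrm{MMD}(P',Q')\to\frac\theta2\|k(x_1,\cdot)-k(x_2,\cdot)\|>0$. Fix the points so that $\mathrm{MMD}(P,Q)<\mathrm{MMD}(P',Q')$.

Almost surely, the pooled empirical measure tends to $R$ and the observed statistic tends to $\mathrm{MMD}(P,Q)$. By Stirling's formula, a fraction $e^{-NJ(P',Q')+o(N)}$ of the relabellings produce empirical measures within $o(1)$ of $(P',Q')$. For large $N$, these relabellings have a larger statistic than the observed one. The permutation $p$-value therefore eventually exceeds $e^{-\alpha N}$. ∎

## E Proof of Proposition 2

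**Upper bound.** The case $f=0$ is trivial. Otherwise, use the kernel
$$k(x,x')=\tfrac12\big(1+f(x)f(x')/\|f\|_\infty^2\big).$$
It satisfies Assumption 1, has rank at most two, and gives $\|f\|\le\sqrt2\|f\|_\infty$. Taking $\lambda=1/L$ shows that $\Gamma\le1+2\log(1+L)$. Apply Theorem 1, and Theorem 2 with $g=f$.

**The slope of $E$.** The function $E$ is finite, since $f$ is bounded. Let $\alpha>0$ satisfy $E(\alpha)>0$, and let $-u$ be a subgradient of $E$ at $\alpha$. Then $u>0$ and $e(u)=E(\alpha)+u\alpha$.

A pair attaining $E(\alpha)$ therefore attains $e(u)$ and has $J=\alpha$. By strict convexity, it is the pair in Lemma 1(iii). Since $\|h_u\|_\infty\le2B/(1+u)$, Lemma 2 gives
$$u\lesssim\alpha^{-1/2}.\tag{5}$$
Being nonincreasing and lower semicontinuous, $E$ is continuous at $0$. Integrating (5) gives $E(0)-E(\alpha)\lesssim\sqrt\alpha$ for all $\alpha>0$.

**Lower bound for large $L$.** Let $\varphi$ have level $e^{-L}$, and set $\alpha=(L-\log L)/N\ge L/(2N)$. We choose $u,h,R$ as follows.

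- If $E(\alpha)>0$, take $u$ as above, and take $h=h_u$ and $R$ from Lemma 1(iii).
- If $E(\alpha)=0$, then $J(P,Q)\le\alpha$. Take $u=0$, $h=f$ and $R=\tau P+\bar\tau Q$.

Let $\mathbf P_h$ and $x$ be as in Lemma 2. In both cases $x\le L-\log L$, and
$$\frac{d(P^n\otimes Q^m)}{d\mathbf P_h}=e^{u(\ell(h)-x)-NE(\alpha)}.$$
The event $G=\{|\ell(h)-x|\le w\}$ satisfies $\mathbf P_h(G)\ge c/\sqrt L$. The level constraint gives $\mathbf P_h(\varphi1_G)\le e^{x+w-L}\le e^w/L$. So, for $L$ above a constant $L_1$,
$$\beta(\varphi)\ge\frac c{2\sqrt L}\,e^{-uw-NE(\alpha)}.$$
The subgradient inequality gives $NE(\alpha)\le NE(L/N)+u\log L$, and (5) gives $u\lesssim\sqrt{N/L}$. This proves the bound for $L\ge L_1$.

**Lower bound for $L<L_1$.** The value $E(0)$ is attained at $P'=Q'=R$, where $R\propto e^{\tau f}Q$. Under $R^N$, the log-likelihood ratio of $P^n\otimes Q^m$ to $R^N$ has mean $-NE(0)$ and variance $O(N)$. Since $R^N(1-\varphi)\ge1-1/e$, Chebyshev's inequality gives
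$$\log\beta(\varphi)\ge-NE(0)-O(\sqrt N).$$
Finally, $NE(0)\le NE(L/N)+O(\sqrt{NL_1})$. ∎

## F Proof of Theorem 4

On $\mathcal A_s$, the function $f=\log(dP/dQ)$ has uniformly bounded oscillation and takes values of both signs, or vanishes. Hence $\|f\|_\infty\lesssim1$ and $\|f\|_s\lesssim1$.

### F.1 Upper bound

The error $\sqrt{N/L}\log(eL)$ in Proposition 2 is at most a constant times the claimed rate. It therefore suffices to bound the infimum in Theorem 2.

**Sobolev balls, $s>d/2$.** Take $k=(1+k_0)/2$, where $k_0$ is a normalized Matérn kernel whose Hilbert space is $W^{s,2}$, with an equivalent norm. The unit ball of $\mathcal H$ has sup-norm metric entropy $O(\delta^{-d/s})$ at radius $\delta$ [24].

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $K/N$. In the empirical $L^2$ norm, the restriction of the unit ball to the sample contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it at radius $\sqrt{\mu_j}/2$ requires at least $2^j$ balls. So $\mu_j\lesssim j^{-2s/d}$, uniformly over samples.

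The log-determinant is therefore $O(\lambda^{-d/(2s)})$. Taking $\lambda=L^{\gamma-1}$ gives $\Gamma\lesssim L^\gamma$, and we conclude with $g=f$.

**A multiscale kernel for Hölder balls.** Partition the cube into dyadic cells $I$ of side $2^{-j}$, with lower corners $x_I$. Let $\iota$ range over the $M$ multi-indices of degree at most $\lceil s\rceil-1$, and set
$$k_j(x,x')=\frac1M\sum_I1_I(x)1_I(x')\sum_\iota\big(2^j(x-x_I)\big)^\iota\big(2^j(x'-x_I)\big)^\iota.$$
This kernel has rank at most $M2^{jd}$, and $k_j(x,x)\le1$. For weights $w_j\ge0$ summing to $1/2$, the kernel $k=\frac12+\sum_{j\ge0}w_jk_j$ satisfies Assumption 1.

Let $T_jf$ be the piecewise Taylor polynomial of $f$ at the corners of level $j$, and let $T_{-1}f=0$. Then $\|f-T_jf\|_\infty\lesssim2^{-js}$. The difference $T_jf-T_{j-1}f$ is a polynomial of size $O(2^{-js})$ on each cell of level $j$. By equivalence of norms on polynomials, its squared norm for $k_j$ is $O(2^{j(d-2s)})$. Thus
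$$\|T_qf\|^2\lesssim\sum_{j\le q}\frac{2^{j(d-2s)}}{w_j}.\tag{6}$$
The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Together with Jensen's inequality on the nonzero eigenvalues of each term, this gives
$$\log\det\Big(I+\frac K{N\lambda}\Big)\le\log\Big(1+\frac1\lambda\Big)+M\sum_j2^{jd}\log\Big(1+\frac{w_j2^{-jd}}\lambda\Big).\tag{7}$$

**Hölder balls, $s>d/2$.** Let $j_*=\lfloor\log_2L/(2s+d)\rfloor$, and take
$$w_j\propto2^{j(d-2s)}\big(1+\min\{j,|j-j_*|\}\big)^2.$$
The normalizing factor is bounded above and below independently of $j_*$. By (6), $\|T_qf\|\lesssim1$ for all $q$.

Take $\lambda=2^{-2sj_*}\ge1/L$. The sum in (7) is at most
$$2^{j_*d}\sum_{i\in\mathbb Z}2^{id}\log\big(1+C2^{-2si}(1+|i|)^2\big)\lesssim L^\gamma,$$
where the series converges because $2s>d$. Also $\lambda L+\log(1+1/\lambda)\lesssim L^\gamma$. Hence $\Gamma\lesssim L^\gamma$. Take $g=T_qf$ and let $q\to\infty$.

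**Hölder balls, $s<d/2$.** Let $q=\lfloor\log_2N/(2s+d)\rfloor$ and $w_j\propto2^{j(d/2-s)}1\{j\le q\}$. For $g=T_qf$, (6) gives $\|g\|\lesssim2^{q(d/2-s)}$. By (1), the infimum in Theorem 2 is at most a constant times
$$\sqrt N\,2^{q(d/2-s)}+N2^{-2qs}\lesssim N^\gamma.$$

### F.2 Lower bound

Fix a test $\varphi$ of level $e^{-L}$. We choose a large constant $L_0$ first and a small constant $c_0$ last. Since $N\ge1/c_0$, we may assume that $N$ is large.

**Step 1: a change of measure.** Take a distribution $R$, a bounded function $h$ and $u>0$. Set $P\propto a_h^{1+u}R$ and $Q\propto b_h^{1+u}R$. Their log density ratio is $(1+u)h$ plus a constant. We claim that
$$\beta(\varphi)\,e^{NE(L/N)}\ge R^N\big((1-\varphi)\,e^{(1+u)\ell(h)-uL}\big).\tag{8}$$
Let $A=R(a_h^{1+u})^n\,R(b_h^{1+u})^m$, so that $\beta(\varphi)=A^{-1}R^N((1-\varphi)e^{(1+u)\ell(h)})$. By concavity of the logarithm,
$$NF_u(h)=n\log R(a_h)+m\log R(b_h)-\log A\le-\log A.$$
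Lemma 1 gives $NE(L/N)\ge-uL-NF_u(h)\ge\log A-uL$, which proves (8).

**Step 2: the alternatives.** Let $D\le N$ be a positive integer. Place two fixed cubes $U_\pm$ in one half of the domain, and $D$ cubes $V_j$ of side comparable to $D^{-1/d}$ in the other half. Choose them so that there are smooth bumps $\chi_\pm,\chi_j$, with values in $[0,1]$ and disjoint supports, each equal to one on its cube. The $\chi_j$ are rescaled translates of a single bump.

Let $R$ give mass $1/4$ to each of $U_\pm$ and mass $1/(2D)$ to each $V_j$, uniformly within each cube. For $|t|\le1/2$, let
$$\zeta(t)=\log\frac{1+\bar\tau t}{1-\tau t},$$
so that $|\zeta(t)|\le2|t|$. Where $h=\zeta(t)$, we have $a_h=1+\bar\tau t$ and $b_h=1-\tau t$. For $\theta,\eta\in[0,1/2]$ and $\sigma\in\{\pm1\}^D$, define
$$h_0=\zeta(\theta)\chi_++\zeta(-\theta)\chi_-,\qquad h_\sigma=h_0+\sum_j\zeta(\sigma_j\eta)\chi_j.$$
Scaling, and interpolation between integer orders, give $\|h_\sigma\|_s\le C_1(\theta+\eta D^{s/d})$. So the pair built from $h_\sigma$ in Step 1 belongs to $\mathcal A_s$ whenever
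$$C_1(1+u)(\theta+\eta D^{s/d})\le1.\tag{9}$$

**Step 3: some alternative fits the noise.** We have $R(a_{h_0})=1$, so $\mathbf P_0=e^{\ell(h_0)}R^N$ is a product distribution. Under it, each observation falls in $V_j$ with probability $1/(2D)$. Let
$$W_j=\sum_i(y_i-\tau)1\{Z_i\in V_j\},\qquad W=\sum_j|W_j|.$$
Each $W_j$ is centered, has variance $v\asymp N/D\ge1$, and has fourth moment at most $3v^2+v$. Hölder's inequality gives
$$\mathbf P_0(|W_j|)\ge\frac{v^{3/2}}{(3v^2+v)^{1/2}}\gtrsim\sqrt{N/D}.$$
Thus $W$ has mean at least $2c_1\sqrt{ND}$, for a constant $c_1\in(0,1]$. Changing one observation changes $W$ by at most $2$, so McDiarmid's inequality gives
$$\mathbf P_0\big(W<c_1\sqrt{ND}\big)\le e^{-c_1^2D/2}.\tag{10}$$

Assume from now on that
$$\eta\le\tfrac12c_1\sqrt{D/N}.\tag{11}$$
We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. On the event $\{W\ge c_1\sqrt{ND}\}$, it follows that
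$$\max_\sigma\ell(h_\sigma)\ge\ell(h_0)+\eta W-N\eta^2\ge\ell(h_0)+\tfrac12c_1\eta\sqrt{ND}.\tag{12}$$

**Step 4: an event too likely to be rejected.** We choose $\theta$ and a slack $\xi$ so that the event
$$G=\{\ell(h_0)\ge L-\xi,\ W\ge c_1\sqrt{ND}\}$$
satisfies $R^N(G)\ge2e^{-L}$.

Suppose first that $L\ge L_0$, and require $D\ge L^\gamma$. The quantity $J(a_{h_0}R,b_{h_0}R)$ is continuous in $\theta$ and vanishes at $0$. By Pinsker's inequality, it is at least a constant times $\theta^2$. For $c_0$ small, we can therefore choose $\theta\lesssim\sqrt{L/N}$ such that $NJ=x:=L-\log L$.

By Lemma 2 and (10), for $L_0$ large, the event $\{|\ell(h_0)-x|\le w,\ W\ge c_1\sqrt{ND}\}$ has $\mathbf P_0$-probability at least $c/\sqrt L$. Its $R^N$-probability is then at least
$$e^{-x-w}c/\sqrt L=ce^{-w}\sqrt L\,e^{-L}\ge2e^{-L},$$
again for $L_0$ large. We take $\xi=\log L+w$.

Suppose next that $L<L_0$. Take $\theta=0$ and $\xi=L_0$, so that $\ell(h_0)=0$ and $\mathbf P_0=R^N$. Require $D$ to be large enough that $e^{-c_1^2D/2}\le1/4$. Then $R^N(G)\ge3/4\ge2e^{-L}$.

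In both cases, the level constraint gives $R^N((1-\varphi)1_G)\ge e^{-L}$. Sum (8) over the $2^D$ values of $\sigma$ and use (12). For at least one $\sigma$,
$$\log\beta(\varphi)+NE(L/N)\ge(1+u)\Big(\tfrac12c_1\eta\sqrt{ND}-\xi\Big)-D.\tag{13}$$

**Step 5: choice of parameters.** For $D\ge L^\gamma$, take
$$1+u=c_2\sqrt{N/L},\qquad\eta=\frac{c_3D^{-s/d}}{1+u}.$$
Choose $c_2$ so that $C_1(1+u)\theta\le1/2$, and let $c_3=\min\{1/(2C_1),\,c_1c_2/2\}$. Then (9) holds. So does (11), because $D^{1/2+s/d}\ge\sqrt L$. Also $u>0$ for $c_0$ small. Subtracting the upper bound of Proposition 2 from (13) gives
$$\sup_{\mathcal A_s}\log\frac{\beta(\varphi)}{\beta^\star}\ge c_4\,D\sqrt{\frac N{D^{1/\gamma}}}-C\sqrt{\frac NL}\,\big(\xi+\log(eL)\big)-D,\tag{14}$$
where $c_4$ and $C$ do not depend on $L_0$ or $c_0$. There are three cases.

*Case $s>d/2$ and $L\ge L_0$.* Take $D=\lceil L^\gamma\rceil$. The first term of (14) has order $\sqrt{N/L}\,L^\gamma$. It is at least four times the second term for $L_0$ large, and at least four times the third for $c_0$ small.

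*Case $s<d/2$.* Take $D=\lceil(\varepsilon N)^\gamma\rceil$ and $c_0\le\varepsilon$, so that $D\ge L^\gamma$. For a small constant $\varepsilon$, the first term of (14) is at least $3D$. The second is $O(\sqrt N)$, which is at most $D$ for large $N$ because $\gamma>1/2$. The excess is therefore at least $D\gtrsim N^\gamma$.

*Case $s>d/2$ and $L<L_0$.* Here we return to (13), with $D$ a constant and
$$\eta=\tfrac12c_1\sqrt{D/N},\qquad 1+u=\frac{D^{-s/d}}{C_1\eta}\asymp\sqrt N.$$
Conditions (9) and (11) hold, since $\theta=0$. The log density ratio is bounded by $4(1+u)\eta$. By (13) and Proposition 2, the excess is at least
$$(1+u)\Big(\tfrac14c_1^2D-L_0-C\sqrt D\Big)-D,$$
with $C$ independent of $D$. Fix $D$ so that the bracket is at least one. For large $N$, the excess is at least a constant times $\sqrt N$, which is the claimed order for $L<L_0$. ∎

## G Auxiliary lemma

**Lemma 2 (A window around the mean).** *Let $B>0$, $\|h\|_\infty\le B$ and $R(a_h)=1$. Set*
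$$\mathbf P_h=e^{\ell(h)}R^N=(a_hR)^n\otimes(b_hR)^m,\qquad x=NJ(a_hR,b_hR).$$
*There are $C,c,w>0$, depending only on $B$, such that*
$$x\le CN\|h\|_\infty^2\qquad\text{and}\qquad\mathbf P_h\big(|\ell(h)-x|\le w\big)\ge\frac c{\sqrt{1+x}}.$$

*Proof.* The mixture of $a_hR$ and $b_hR$ is $R$, so $x$ is the mean of $\ell(h)$ under $\mathbf P_h$. Both $|\log a_h|$ and $|\log b_h|$ are at most $|h|$. Bounding KL by the chi-square divergence gives the first claim.

For $|\log t|\le B$, we have $t\log^2t\le C(t\log t-t+1)$. Integrating at $t=a_h$ and $t=b_h$ shows that the variance $\sigma^2$ of $\ell(h)$ is at most $Cx$.

Take $w=24B$. If $\sigma\le w/\sqrt2$, Chebyshev's inequality gives probability at least $1/2$. Otherwise, a standard Gaussian lies in $[-w/\sigma,w/\sigma]$ with probability at least $0.29\,w/\sigma$. The summands of $\ell(h)$ are independent and lie within $2B$ of their means. By the Berry-Esseen theorem, the distribution function of $(\ell(h)-x)/\sigma$ is then within $2B/\sigma$ of the Gaussian one. The probability of the window is therefore at least $(0.29w-4B)/\sigma\ge2B/\sigma$. ∎
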